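# Congestion, rebounds and optimal control in a chemotaxis-consumption model with a large consumption power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let $s\to\infty$ in the controlled system
$$\partial_tu-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_tv-\Delta v=-u^sv+fv,$$
posed with Neumann conditions in a smooth bounded domain of $\mathbb R^3$. For nonnegative compatible $H^2$ data with $u^0\le1$, and controls bounded in $L^q$, $q>5/2$, weak solutions converge along subsequences to solutions of a congestion problem. There $u\le1$, and the consumption is a measure carried by $\{u=1\}$. We exhibit smooth data for which the limit signal jumps and rebounds. From any constant state with $0<u^0<1$ and $v^0>0$, and for any open control region, we construct two families of controls with the same strong limit, one producing an almost elastic impact and the other an almost inelastic one. For the same initial states, quadratic tracking, and suitable targets and control weight, the optimal values for large $s$ lie strictly between the values of the limit problem over weak and over strong solutions. Both gaps can be arbitrarily large factors.

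## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain, $T>0$ and $Q=(0,T)\times\Omega$. A cell density $u$ and a signal concentration $v$ evolve according to
$$
\begin{cases}
\partial_tu-\Delta u=-\nabla\cdot(u\nabla v),\quad \partial_tv-\Delta v=-u^sv+fv&\text{in }Q,\\
\partial_\nu u=\partial_\nu v=0\ \text{ on }\partial\Omega,\quad u(0)=u^0,\quad v(0)=v^0.
\end{cases}\tag{1.1}
$$
The control $f$ vanishes outside $(0,T)\times\Omega_c$, where $\Omega_c\subset\Omega$.

Guillén-González and Corrêa Vianna Filho [5] constructed weak solutions of (1.1) for every $s\ge1$. They proved that an optimal control exists in a class defined by an energy inequality and a bound on $f$, and they asked whether the choice of class affects the optimal value. Their reason for introducing the power $s$ is that it strengthens consumption above the density $1$ and weakens it below. We ask what happens when this contrast becomes total: *what becomes of the states, and of the control problem, as $s\to\infty$?*

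The works on (1.1) known to us keep $s$ fixed. For $s=1$ and $f=0$, Tao [15] obtained bounded solutions for small signals, and Tao and Winkler [16] obtained eventually smooth weak solutions in convex domains. Shi, Wang and Yang [13] recently proved global classical solvability for large smooth data. General powers were treated in [2], and the control of strong solutions in [6].

Limits of large exponents are well studied when the power is a pressure. See [10] for compressible fluids, [12] for tumor growth and [8] for the Keller–Segel model. Closest to our setting, He, Shou and Wu [9] let $m\to\infty$ in a chemotaxis-consumption-fluid system with cell diffusion $\Delta u^m$. In [8, 9, 12] the limit pressure appears in the cell flux.

In (1.1) the cell equation does not contain $s$. Nevertheless a density constraint appears, and the limit is
$$
\begin{cases}
\partial_tu-\Delta u=-\nabla\cdot(u\nabla v),\quad \partial_tv-\Delta v=-\mu+fv,\\
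0\le u\le1,\quad \mu\ge0,\quad(1-u)\mu=0,
\end{cases}\tag{1.2}
$$
with the same boundary and initial conditions. Saturated cells avoid further crowding by consuming the signal that attracts them.

Near $u=1$, and for $f=0$, one formally has $(\partial_t-\Delta)^2u\approx\Delta\mu$. The constraint thus acts on an equation of second order in time, as in mechanics with impacts. In that field it is known that the penalization selects the restitution law [11], and collisions are also a known issue in congested gas dynamics [1, 4]. We prove that rebounds arise from the parabolic system (1.1), that vanishing changes of the control can suppress them, and that they can change the optimal cost. We know of no earlier study of this limit.

### 1.1. Main results

Throughout, $\partial\Omega$ is smooth, $\Omega_c$ is open and nonempty, and controls belong to $L^q(Q)$ with $5/2<q<\infty$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\int$ for $\int_\Omega$, and set
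$$H^2_N=\{y\in H^2(\Omega):\partial_\nu y=0\},$$
$$W_p=\{y\in L^p(0,T;W^{2,p}(\Omega)):\partial_ty\in L^p(Q),\ \partial_\nu y=0\},$$
$$X=L^\infty(Q)\cap L^\infty(0,T;H^1(\Omega))\cap L^2(0,T;H^2_N).$$
Initial data are nonnegative and lie in $H^2(\Omega)\times H^2_N$. We take $s\ge4$.

**Definition 1.1 (Weak solution of (1.1), [5]).** A weak solution is a nonnegative pair with
$$u\in L^\infty(0,T;L^s)\cap L^{5s/3}(Q)\cap L^2(0,T;H^1),\qquad \partial_tu\in L^2(0,T;(H^1)'),$$
$$v\in X,\qquad\nabla v\in L^4(Q),\qquad\partial_tv\in L^{5/3}(Q).$$
It attains the initial data, and satisfies the $u$-equation variationally and the $v$-equation a.e.

**Definition 1.2 (Solutions of (1.2)).** A *weak solution* is a pair $u\in W_{4/3}\cap L^2(0,T;H^1)$, $v\in X$, with $0\le u\le1$ and $v\ge0$, such that:

1. the $u$-equation holds a.e., and $u(0)=u^0$;
2. $\Lambda(t)=v^0-v(t)+\int_0^t(\Delta v+fv)\,dt'$ is nonnegative and nondecreasing in $t$;
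3. for a.e. $t$,
$$(1-u(t))v(t)=(1-u^0)v^0+\int_0^t\big[(1-u)(\Delta v+fv)-v\,\partial_tu\big]\,dt'.$$

It is a *strong solution* if in addition $v\in W_2$ and $v(0)=v^0$.

**Remark 1.3.** The measure in (1.2) is $\mu=\partial_t\Lambda$, with $\Lambda=0$ for $t<0$. Condition 3 is $(1-u)\mu=0$, integrated by parts in time. Strong solutions are those with $\mu\in L^2(Q)$.

By condition 2, $v$ has one-sided limits $v(t^\pm)$, strongly in $L^2$ and weakly in $H^1$. By condition 3, it can jump only where $u=1$. Since $\partial_tu$, $\nabla u$ and $\Delta u$ vanish a.e. on a level set of $u$,
$$\Delta v=0\quad\text{a.e. on }\{u=1\}.\tag{1.3}$$

**Theorem 1.4 (The congestion limit).** *Let $(u^0_s,v^0_s)\to(u^0,v^0)$ in $H^2\times H^2_N$, with $u^0_s\le1+c/s$. Let $f_s\rightharpoonup f$ in $L^q(Q)$, with $\|f_s\|_{L^q(Q)}\le M$, and let $(u_s,v_s)$ be any corresponding weak solutions of (1.1). Then $\sup_t\int u_s^s\le Cs$ for large $s$. Along a subsequence,*
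$$u_s\to u\ \text{ in }C([0,T];L^2(\Omega)),\qquad v_s\to v\ \text{ in }L^2(0,T;H^1(\Omega)),$$
*where $(u,v)$ is a weak solution of (1.2). For a.e. $t_1<t_2$, and for $t_1=0$ with $v(0):=v^0$,*
$$\|\nabla v(t_2)\|^2+\int_{t_1}^{t_2}\|\Delta v\|^2dt\le\|\nabla v(t_1)\|^2+CM^2(t_2-t_1)^{1-2/q}.\tag{1.4}$$
*The constant $C$ depends only on $\Omega,T,q,c,M$ and a bound for the data.*

We next describe an impact. Let $B\Subset\Omega$ be a smooth domain. Let $\psi\in H^1_0(B)$ solve $-\Delta\psi=1$, extend it by zero, and put $I=\int\psi=\|\nabla\psi\|^2$. Take $U,\Psi\in C^\infty(\overline\Omega)$ such that
$$0<U\le1,\quad\{U=1\}=\overline B,\quad\partial_\nu\Psi=0,\quad-\Delta\Psi\le1,\quad\Psi-\psi\text{ is constant in }B.\tag{1.5}$$
For constants $\bar v,\varepsilon>0$, let $v^-=\bar v+\varepsilon\Psi$. In the state $(U,v^-)$, the set $B$ is saturated and is still being compressed.

If the signal jumps from $v^-$ to $v^--j$, with $j\in H^1_0(B)$, we define the *restitution coefficient*
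$$\mathcal R(j)=\frac1{\varepsilon I}\int j\;-\;1.$$
The inelastic jump $j=\varepsilon\psi$ has $\mathcal R=0$; it makes $v$ constant in $B$ and stops the cells there. The elastic jump $j=2\varepsilon\psi$ has $\mathcal R=1$; it reverses their velocity $\nabla v$ in $B$.

**Theorem 1.5 (Rebound).** *Assume (1.5), let $\sigma\in C^\infty(\overline\Omega)$, and set*
$$\kappa=\Big(\int_Be^\sigma\Big)\exp\int_B\frac\psi I\Big(\log\frac\psi I-\sigma\Big).$$
*There are $C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. Suppose $f_s=0$, $u_s^0=U+\sigma/s$, and $v^0_s=v^-+O(1/s)$ in $C^2(\overline\Omega)$. Then every limit in Theorem 1.4 has a jump $j=v^--v(0^+)\in H^1_0(B)$ with*
$$\frac2\kappa-1-C\sqrt\varepsilon\le\mathcal R(j)\le1,\qquad\|\nabla(j-2\varepsilon\psi)\|^2\le2\varepsilon^2I\,(1-\mathcal R(j)).\tag{1.6}$$

For a ball and $\sigma=0$, one computes $\kappa=10e^{-31/15}<1.27$. Hence, for small $\varepsilon$, the uncontrolled model with the fixed smooth data $(U,v^-)$ rebounds with $\mathcal R>1/2$. If instead $e^\sigma=\psi+\delta$ in $B$, then $\kappa\to1$ as $\delta\to0$.

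**Theorem 1.6 (The limit control does not determine the limit state).** *Let $u^0=\bar u\in(0,1)$ and $v^0=\bar v>0$ be constants, and let $t_0\in(0,T)$ and $\delta\in(0,1/2)$. There are a bounded control $f$ and two families of weak solutions of (1.1), whose controls both converge to $f$ strongly in $L^q(Q)$, with the following properties.*

*All their limits coincide on $(0,t_0)$ with one smooth pair, which reaches a state $(U,v^-)$ as above at time $t_0$. At $t_0$, the limits of the first family jump with $\mathcal R\ge1-\delta$, and those of the second with $|\mathcal R|\le\delta$.*

Finally, for $u_d,v_d\in L^2(Q)$, $\gamma_u\ge0$ and $\gamma_v,\gamma_f>0$, consider
$$J(u,v,f)=\frac{\gamma_u}2\|u-u_d\|_{L^2(Q)}^2+\frac{\gamma_v}2\|v-v_d\|^2_{L^2(Q)}+\frac{\gamma_f}q\|f\|_{L^q(Q)}^q.$$
This is the functional of [5], with the exponent $5s/3$ of its first term replaced by $2$ so that it does not depend on $s$. Let $J_s$ be its infimum over all controls and weak solutions of (1.1). Let $J_\infty^{w}$ and $J_\infty^{str}$ be its infima over all controls and the weak, respectively strong, solutions of (1.2).

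**Theorem 1.7 (Two gaps).** *If $u^0\le1$, then $J^w_\infty\le\liminf_{s\to\infty}J_s$. If $u^0\in(0,1)$ and $v^0>0$ are constants, then for all $\gamma_u\ge0$, $\gamma_v>0$ and $N\ge1$ there are bounded targets and $\gamma_f>0$ such that*
$$N\,J^w_\infty<\liminf_{s\to\infty}J_s\le\limsup_{s\to\infty}J_s<\frac1N\,J_\infty^{str}.$$

**Remark 1.8.** A dependence of the value on the class of solutions, about which [5] asks for fixed $s$, therefore does occur at $s=\infty$. Moreover, neither class gives the limit of the values in general. We do not characterize all attainable jumps, nor prove that $J_s$ converges. Limit data exceeding the density $1$ are not treated.

Section 2 collects the tools. Section 3 proves Theorem 1.4, Section 4 proves Theorems 1.5 and 1.6, and Section 5 proves Theorem 1.7.

## 2. Preliminary results

We use maximal $L^p$ regularity for the Neumann heat semigroup $e^{t\Delta}$ and the compactness theorem of Aubin, Lions and Simon [14]. The next inequalities are of a known type [17, 2].

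**Lemma 2.1.** *There are $C_0,C_1,C_2>0$, depending only on $\Omega$, such that all $y,z\in H^2_N$ with $y\ge0$ and $\min z>0$ satisfy*
$$\int_{\{y>0\}}\frac{|\nabla y|^4}{y^2}\le C_0\|\Delta y\|^2,\tag{2.1}$$
$$\int\Delta z\Big(\Delta z+\frac{|\nabla z|^2}z\Big)\ge C_1\|\Delta z\|^2-C_2\|\nabla z\|^2.\tag{2.2}$$

*Proof.* By density we may take $z$ smooth. Integration by parts gives
$$\int\frac{|\nabla z|^4}{z^2}=\int\frac{|\nabla z|^2\Delta z+2D^2z(\nabla z,\nabla z)}z .$$
Cauchy–Schwarz and $\|D^2z\|\le C\|\Delta z\|$ yield (2.1) for $z=y+\delta$, and we let $\delta\to0$.

Put $H=D^2z-\nabla z\otimes\nabla z/z$. Substituting this into the same identity gives $\int|\nabla z|^4/z^2\le C\|H\|^2$, so $\|D^2z\|\le C\|H\|$. The left side of (2.2) equals $\|H\|^2-\frac12\int_{\partial\Omega}\partial_\nu|\nabla z|^2$. Since $\partial_\nu|\nabla z|^2\le C|\nabla z|^2$ on $\partial\Omega$, the trace inequality finishes the proof. ∎

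**Lemma 2.2.** *Let $0\le v\in W_{5/3}\cap L^\infty(Q)$ satisfy $\partial_tv-\Delta v\le fv$. For $t'<t$,*
$$v(t)\le e^{(t-t')\Delta}v(t')+C(t-t')^{1-5/(2q)}\|f\|_{L^q(Q)}\|v\|_{L^\infty((t',t)\times\Omega)}.\tag{2.3}$$
*In particular, $\|v\|_{L^\infty(Q)}$ is bounded in terms of $\|f\|_{L^q(Q)}$ and $\|v(0)\|_{L^\infty}$.*

*Proof.* Use Duhamel's formula and $\|e^{t\Delta}\|_{L^q\to L^\infty}\le Ct^{-3/(2q)}$ for $t\le T$. Then iterate (2.3) over short intervals. ∎

**Lemma 2.3 ([5]).** *For every control and all nonnegative data in $H^2\times H^2_N$, problem (1.1) has a weak solution.*

This is the existence theorem of [5], applied with a control exponent in $(5/2,3)$.

## 3. Existence of the limit

### 3.1. Energy inequalities

For a weak solution of (1.1), write
$$P=u^s,\qquad\mu=Pv,\qquad K=\|v\|_{L^\infty(Q)},\qquad\Pi=\frac1{s-1}\int\Big(v+\frac2{s-1}\Big)P.$$
Functionals of the form $\int u^s\varphi(v)$ were used in [15]. The particular shift $2/(s-1)$ cancels a cross term exactly. The second functional below is, up to normalization, the energy of [2, 5].

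**Lemma 3.1.** *Every weak solution has $u\in W_{4/3}$ and $v\in W_2$. With $z=\sqrt{v+1/s}$,*
$$\frac d{dt}\Big(\frac12\|\nabla v\|^2+\Pi\Big)+\|\Delta v\|^2\le-\int fv\Delta v+\frac K{s-1}\big(C_0\|\Delta v\|^2+\|f\|^2\big),\tag{3.1}$$
$$\frac d{dt}\Big(\frac1{s-1}\int P+2\|\nabla z\|^2\Big)\le C(\Omega)\big(\|\nabla z\|^2+K\|f\|^2\big).\tag{3.2}$$
*Both functionals are absolutely continuous on $[0,T]$.*

*Proof.* **Step 1 (A truncated identity).** The function $\nabla u\cdot\nabla v+u\Delta v$ belongs to $L^{4/3}(Q)$, so $u\in W_{4/3}$. For $n\ge1$ put
$$P_n=\min(u,n)^s,\qquad\beta=\beta(u)=P_n+sn^{s-1}(u-n)_+.$$
Then $\beta$ is a Lipschitz function of $u$, $P_n\le\beta\uparrow P$, and $u\beta'-\beta=(s-1)P_n$. For smooth $\varphi=\varphi(v)$, the chain rule and integration by parts give
$$
\begin{aligned}
\frac d{dt}\int\varphi\beta&+\int\varphi\beta''|\nabla u|^2+\int\varphi'\beta\mu\\
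&=\int\big[2\varphi'\beta-(s-1)\varphi P_n\big]\Delta v+\int(\varphi'+\varphi'')\beta|\nabla v|^2+\int\varphi'\beta fv .
\end{aligned}\tag{3.3}
$$
All terms are integrable in time, because $\beta\in L^4(Q)$.

**Step 2 (Integrability for fixed $s$).** Take $\varphi=v^2$. The third term on the left is at least $2\|v\beta\|^2$. The right side is at most
$$C(s,K)\int v\beta\big(|\Delta v|+|\nabla v|^2/v+|f|\big),$$
where the quotient is taken to be zero on $\{v=0\}$. By (2.1), $v\beta$ is bounded in $L^2(Q)$ independently of $n$. Hence $\mu\in L^2(Q)$, $v\in W_2$, and $P|\nabla v|^2=\mu|\nabla v|^2/v\in L^1(Q)$.

Next take $\varphi=1$. The right side becomes $(s-1)\int\nabla P_n\cdot\nabla v$. Young's inequality gives $u^{s-2}|\nabla u|^2\in L^1(Q)$, and so $|\nabla P||\nabla v|\in L^1(Q)$. In the limit,
$$\frac1{s-1}\frac d{dt}\int P+s\int u^{s-2}|\nabla u|^2=\int\nabla P\cdot\nabla v.\tag{3.4}$$

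**Step 3 (Proof of (3.1)).** Take $\varphi=v+2/(s-1)$. The bracket in (3.3) equals $2(\beta-P_n)-(s-1)vP_n$, and
$$\Big|\int(\beta-P_n)\Delta v\Big|\le\int_{\{u>n\}}|\nabla P||\nabla v|\longrightarrow0\quad\text{in }L^1(0,T).$$
We pass to the limit in the time-integrated identity by monotone and dominated convergence. This shows that $\Pi$ is absolutely continuous and that
$$\Pi'+\frac1{s-1}\int P^2v\le-\int\mu\Delta v+\frac1{s-1}\int\big(P|\nabla v|^2+fPv\big).$$
Add the $v$-equation tested by $-\Delta v$; the terms $\int\mu\Delta v$ cancel. Then (3.1) follows from (2.1) and
$$P|\nabla v|^2+fPv\le P^2v+|\nabla v|^4/v+f^2v.$$

**Step 4 (Proof of (3.2)).** Test
$$\partial_tz=\Delta z+\frac{|\nabla z|^2}z+\frac{(f-P)v}{2z}$$
by $-4\Delta z$. Integrating by parts with $P_n$ in place of $P$ and letting $n\to\infty$, we get
$$2\int\frac{Pv}z\Delta z\le-\int\nabla P\cdot\nabla v+\frac2s\int\frac{\nabla P\cdot\nabla z}z-2\int P|\nabla z|^2 .$$
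Since $z^2\ge1/s$, the middle term is at most $s\int u^{s-2}|\nabla u|^2+\int P|\nabla z|^2$. Add (3.4), and use (2.2) to absorb the control term, which is at most $2\sqrt K\|f\|\|\Delta z\|$. ∎

### 3.2. $s$-independent estimates and passage to the limit as $s\to\infty$

We prove Theorem 1.4. Lemma 2.2 bounds $K$. We have $(u_s^0)^s\le e^c$, and (2.1) bounds $\|\nabla z_s(0)\|$. Thus (3.2) gives $\sup_t\int u_s^s\le Cs$. For large $s$, (3.1) gives
$$\frac d{dt}\big(\|\nabla v_s\|^2+2\Pi_s\big)+\|\Delta v_s\|^2\le C\|f_s\|^2.\tag{3.5}$$
Consequently $v_s$ is bounded in $X$, $\nabla v_s$ in $L^4(Q)$, and $u_s$ in $L^\infty(0,T;L^4)$. Testing the $u$-equation by $u_s$ bounds $\nabla u_s$ in $L^2(Q)$. Maximal regularity then bounds $u_s$ in $W_{4/3}$. Integrating the $v$-equation bounds $\mu_s$, and hence $\partial_tv_s$, in $L^1(Q)$.

Let $h_s=(1-u_s)_+$. Since $0\le h_su_s^s\le1/s$,
$$\partial_t(h_sv_s)=v_s\partial_th_s+h_s(\Delta v_s+f_sv_s)+O(1/s),\tag{3.6}$$
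and the right side is bounded in $L^{4/3}(Q)$. Using also interpolation between $L^{4/3}$ and $L^4$, we obtain
$$\|u_s(t)-u_s(t')\|+\|(h_sv_s)(t)-(h_sv_s)(t')\|_{L^{4/3}}\le C|t-t'|^{1/8}.\tag{3.7}$$

The stated convergences follow from [14] and (3.7). The bound on $\int u_s^s$ forces $u\le1$. Condition 1 of Definition 1.2 passes to the limit, and condition 2 holds because $\mu_s\ge0$. In (3.6), $v_s$ and $h_s$ converge strongly in every $L^p(Q)$ with $p<\infty$, while $\partial_th_s\rightharpoonup-\partial_tu$ in $L^{4/3}(Q)$. This gives condition 3.

Finally, $\Pi_s(0)\to0$, and $\Pi_s\le\frac1{s-1}\int\mu_s+C/s\to0$ in $L^1(0,T)$. Integrating (3.5) and passing to the limit gives (1.4). ∎

## 4. Impacts

### 4.1. Proof of Theorem 1.5

We drop the index $s$ from the solutions. Until Step 4, limits are taken as $s\to\infty$ with $\varepsilon$ fixed.

**Step 1 (Comparison with the heat flow).** This is a relative energy argument in the sense of [3]. Put $V=e^{t\Delta}v_s^0$ and $w=V-v$. Then $w\ge0$, $w(0)=0$ and $\frac d{dt}\int w=\int\mu$. By the maximum principle, $-\Delta V\le\varepsilon+C/s$. Moreover,
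$$\frac d{dt}\Big(\frac12\|\nabla V\|^2-\int\nabla v\cdot\nabla V\Big)=2\int\Delta v\Delta V-\|\Delta V\|^2-\int\mu\Delta V.$$
Add this to (3.1). The resulting dissipation $\|\Delta w\|^2$ absorbs the error $\frac Cs\|\Delta v\|^2$, up to $C/s$. Therefore
$$\frac12\|\nabla w\|^2+\Pi\le\Pi(0)+\frac{Ct}s+\Big(\varepsilon+\frac Cs\Big)\int w.\tag{4.1}$$

Here $s\Pi(0)\to A:=\int_Bv^-e^\sigma$, and $\int\mu\le s\Pi$. Introduce the fast time $\tau=\varepsilon st-\log s$. For $t\le s^{-1/2}$, Gronwall's lemma bounds the right side of (4.1) by $(A+o(1))e^\tau$. Thus
$$\frac12\|\nabla w\|^2+\Pi\le(A+o(1))e^\tau,\qquad\varepsilon\int w\le(A+o(1))e^\tau.\tag{4.2}$$

**Step 2 (An upper bound for the consumption).** Set $p_s(\tau)=(\varepsilon I)^{-1}\int w$. Then
$$0\le\varepsilon^2I\,p_s'=\frac1s\int\mu\le\Pi.$$
Along a subsequence, $p_s\to p$ locally uniformly on $\mathbb R$, with $p$ nondecreasing and locally Lipschitz.

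Fix $\tau$, so that $t\to0$. By (3.7), every weak $H^1$ limit point $W$ of $w$ satisfies $(1-U)W=0$. Hence $W\in H^1_0(B)$ and $\int\nabla\psi\cdot\nabla W=\int W$. It follows that
$$\int\nabla\psi\cdot\nabla w\to\varepsilon Ip(\tau),\qquad\liminf\|\nabla w\|^2\ge\varepsilon^2Ip(\tau)^2.\tag{4.3}$$
From (4.1) and (4.2) we now get
$$p'\le p-\frac{p^2}2,\qquad p\le2E,\qquad\text{where }E(\tau)=\frac{Ae^\tau}{2\varepsilon^2I}.$$
If $p(\tau)>0$, then $p$ is positive at all earlier times, and $e^\tau(1/p-1/2)$ is nondecreasing there. Comparing with $\tau\to-\infty$ gives
$$p\le\frac{2E}{1+E},\qquad\int_{-\infty}^\tau p\,d\tau'\le2\log(1+E).\tag{4.4}$$

**Step 3 (A lower bound for the consumption).** The bound (4.4) limits how quickly the cells are slowed. We deduce that they are compressed, which forces further consumption.

Let $\rho=s(u-1)-\log s$. At $t=0$ we have $\rho=\sigma+\tau$ in $B$. For $0\le\varphi\in C_c^\infty(B)$ with $\int\varphi=1$, the $u$-equation gives
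$$\varepsilon\frac d{d\tau}\int\varphi\rho=\int(u-1)(\Delta\varphi+\nabla v\cdot\nabla\varphi)-\int\varphi\Delta V-\int\nabla\varphi\cdot\nabla w.$$
By (3.7), the first two terms sum to $\varepsilon+O(t^{1/8}+1/s)$. The error integrates to $o(1)$ over $(-\log s,\tau)$. Using (4.2)–(4.4) and dominated convergence,
$$\liminf\int\varphi\rho\ge\int\varphi\sigma+\tau-2\log(1+E)-C_{\tau,\varepsilon}\|\nabla(\varphi-\psi/I)\|.\tag{4.5}$$

Young's inequality gives, uniformly for $\lambda\ge0$ in bounded sets,
$$\frac{u^s}s\ge\lambda\big[su-(s-1)(s\lambda)^{1/(s-1)}\big]\ge\lambda(\rho+1-\log\lambda)-o(1).$$
Take $\lambda=\ell\varphi/(v+\varepsilon^3)$ with a constant $\ell>0$. Multiply by $v+\varepsilon^3$, integrate, and optimize in $\ell$ after passing to the limit. The result is
$$\liminf\frac1s\int(v+\varepsilon^3)P\ge\exp\Big\{\liminf\int\varphi\big[\rho-\log\varphi+\log(v+\varepsilon^3)\big]\Big\}.$$

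In the rest of this step, constants are independent of $\varepsilon$ and $\tau$. By concavity,
$$\log(v+\varepsilon^3)\ge\log\bar v-C|\log\varepsilon|\,(\bar v-v)_+.$$
Since $p\le2$, we have $\limsup\int(\bar v-v)_+\le C\varepsilon$. Also $\int P\le Cs$, and $A=(\bar v+O(\varepsilon))\int_Be^\sigma$. Insert (4.5) and let $\varphi\to\psi/I$ in $H^1_0(B)\cap C(\overline B)$. By Fatou's lemma,
$$p'\ge\big(1-C\sqrt\varepsilon\big)\frac{2E}{\kappa(1+E)^2}-C\varepsilon\quad\text{a.e.}$$
The integral of $E(1+E)^{-2}$ over $\tau\in\mathbb R$ equals $1$. Integrating over $\{|\log E|\le\varepsilon^{-1/2}\}$ therefore gives $\sup p\ge2/\kappa-C\sqrt\varepsilon$.

**Step 4 (The jump).** Now let $(u,v)$ be a limit, and put $w=e^{t\Delta}v^--v$. At finite $s$, the function $\int w$ is nondecreasing in time. Together with (4.1), this yields, for a.e. $t>0$,
$$\int w(t)\ge\Big(\frac2\kappa-C\sqrt\varepsilon\Big)\varepsilon I,\qquad\frac12\|\nabla w(t)\|^2\le\varepsilon\int w(t).$$
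Let $j$ be a weak $H^1$ limit of $w(t_n)$, along such times $t_n\to0$. It satisfies both inequalities, and $j\in H_0^1(B)$ by (3.7). Finally,
$$\|\nabla(j-2\varepsilon\psi)\|^2=\|\nabla j\|^2-4\varepsilon\int j+4\varepsilon^2I\le2\varepsilon^2I(1-\mathcal R(j)).$$
This proves (1.6). ∎

**Remark 4.1.** The estimates used in Step 4 are the same for all limits. Thus $j$ satisfies (1.6) even if the limit $(u,v)$ changes with $n$.

### 4.2. Steering a constant state to an impact

As in [7], we choose the state first and compute the control from it. Radial symmetry will keep the control inside $\Omega_c$.

Choose coordinates with $B_{R_0}\Subset\Omega_c$, and write $r=|x|$. Shift time so that the impact occurs at $0$ and the initial time is $t_*\le-t_p<0$. The *order* of $\partial_t^i\nabla^l$ is $2i+l$.

A *potential* is a radial function $\zeta(t,x)$ with the following properties. It is supported in $B_{R_0}$ and vanishes for $t\le-t_p$. Its weak derivatives of order at most four are bounded, and so is $\int_0^{R_0}|\partial_t^2\partial_r\zeta|\,dr$. Define
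$$u[\zeta]=\bar u-\Delta\zeta,\qquad v[\zeta]=\bar v+\log\frac{u[\zeta]}{\bar u}-\int_r^\infty\frac{\partial_t\partial_r\zeta}{u[\zeta]}\,dr',\qquad f[\zeta]=\frac{(\partial_t-\Delta)v[\zeta]}{v[\zeta]}.$$
This pair satisfies $\nabla u-u\nabla v=-\nabla\partial_t\zeta$, and hence the $u$-equation.

**Lemma 4.2.** *Let $\zeta$ be a potential on $[t_*,t^*]$ with $0<u[\zeta]\le1$ and $v[\zeta]>0$. Let $\sigma(t,x)$ be smooth and radial, supported in $B_{R_0}$, with zero spatial mean, and zero for $t\le-t_p$. For large $s$, problem (1.1) has solutions on $[t_*,t^*]$ with data $(\bar u,\bar v)$ and controls supported in $B_{R_0}$, such that*
$$u_s=u[\zeta]+\frac\sigma s,\qquad v_s=v[\zeta]+O(1/s),\qquad f_s\to f[\zeta]+e^\sigma1_{\{u[\zeta]=1\}}\ \text{ in }L^q.$$
*The estimate for $v_s$ is uniform and includes derivatives of order at most two.*

*Proof.* Let $\zeta_\sigma$ be the compactly supported radial solution of $-\Delta\zeta_\sigma=\sigma$, and put $\zeta_s=\zeta+\zeta_\sigma/s$. Define
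$$u_s=u[\zeta_s],\qquad v_s=v[\zeta_s]+\bar v\big(e^{-\bar u^s(t-t_*)}-1\big),\qquad f_s=u_s^s+\frac{(\partial_t-\Delta)v_s}{v_s}.$$
These solve (1.1), and $f_s=0$ outside $B_{R_0}$. The estimate for $v_s$ follows by differentiating the formula for $v[\cdot]$. Finally, $u_s^s\le e^\sigma$ and $u_s^s\to e^\sigma1_{\{u[\zeta]=1\}}$ pointwise. ∎

For a small ball $B=B_R$, choose a smooth radial $U$ with $\{U=1\}=\overline B$ and $\bar ue^{-\bar v/2}\le U\le1$. We require that $U-\bar u$ be supported in $B_{R_0}$, have zero mean, and change sign only once. Let $\Psi$ be the compactly supported radial solution of
$$-\Delta\Psi=\frac{U-\bar u}{1-\bar u}.$$
Then $\Psi$ is nonnegative and nonincreasing in $r$, and (1.5) holds.

Let $\zeta_1$ be radial and compactly supported, with $\partial_r\zeta_1=\varepsilon U\partial_r\Psi-\partial_rU$. Put $D=-\Delta\zeta_1$, so that $D=\varepsilon$ on $\overline B$. Our reference potential is
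$$\zeta^0=a(t)(1-\bar u)\Psi+b(t)\zeta_1,$$
with smooth functions $a,b$ chosen as follows, for a small $\delta_1>0$.

- The function $a$ is nondecreasing, vanishes for $t\le-t_p$, and equals $1$ exactly for $t\ge-t_p/2$.
- The function $b$ vanishes for $t\le-t_p/2$, and $b(t)=t$ near $0$ and afterwards. On $(-t_p/2,0)$ it satisfies $-\delta_1\le b<0$ and $-\delta_1\le b'\le1$.

For $t<-t_p/2$ we have $u[\zeta^0]=\bar u+a(U-\bar u)<1$. Also $v[\zeta^0]\ge\bar v/2$, because $a'\partial_r\Psi\le0$.

For $-t_p/2<t<0$ we have $u[\zeta^0]=U+bD$. This lies in $(0,1)$ for small $\delta_1$, because $D>0$ near $\overline B$. Furthermore,
$$v[\zeta^0]=\bar v+(1-b')\log(U/\bar u)+b'\varepsilon\Psi+O(\delta_1)\ge\bar v/2-O(\delta_1)>0.$$
At $t=0$ the state is exactly $(U,v^-)$. We define the bounded control
$$f=f[\zeta^0]\,1_{\{t<0\}}.\tag{4.6}$$

### 4.3. Proof of Theorem 1.6

Take $t_*=-t_0$ and $t_p=t_0$.

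**Step 1 (The elastic family).** Choose $\sigma$ as in Lemma 4.2, such that $\sigma(0,\cdot)$ has $\kappa$ close to $1$. Then choose $\varepsilon$ small, so that (1.6) gives $\mathcal R\ge1-\delta$. Apply Lemma 4.2 to $\zeta^0$ up to time $0$, and continue with zero control by Lemma 2.3. Since $u[\zeta^0]<1$ a.e. for $t<0$, the controls converge to (4.6). Theorem 1.5 gives the required jump.

**Step 2 (A fast saturation front).** For the second family, we make saturation spread quickly outward from the center of $B$. Fix $\theta\in(0,1)$ with $1-\theta^5\le\delta^2$. For large $L$, put $k=\varepsilon/6$ and $t_L=\theta^2R^2/L$. Constants below do not depend on $L$.

Define
$$\Phi(\xi)=\frac{\xi^2}2-2\xi+3-(\xi+3)e^{-\xi}\quad(\xi\ge0),\qquad\Phi(\xi)=0\quad(\xi\le0).$$
Then $\Phi\in C^{3,1}$, and both $\Phi'$ and $\Phi''=1-(1+\xi)e^{-\xi}$ are positive for $\xi>0$. For $t>0$ let
$$\xi=\frac{r^2-Lt}{4t},\qquad S=\frac{16t^2}L\Phi(\xi),\qquad h=k\Delta S=\frac kL\big(4r^2\Phi''+24t\Phi'\big).$$
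The polynomial part of $\Phi$ contributes to $S$ the term
$$S_0=Z_0-tr^2+\Big(\frac L2+8+\frac{48}L\Big)t^2,\qquad Z_0=\frac1L\Big(\frac{r^4}2-8tr^2\Big).$$
Put $Z_1=S-S_0$ for $t>0$, and $Z_1=0$ for $t\le0$. On $[t_*,t_L]$ define
$$\zeta^L=\zeta^0+k\chi_1(t)\chi_2(r)(Z_0+Z_1).$$
The cutoffs are fixed, smooth, and take values in $[0,1]$. The function $\chi_1$ equals $1$ for $t\ge0$ and is supported where $b(t)=t$. The function $\chi_2$ equals $1$ near $\overline B$ and is supported in $B_{R_0}$.

Let $\lambda=\sqrt{L/t}\ge L/R$ and $\omega=e^{-\xi/2}1_{\{\xi>0\}}$. We have
$$-\partial_t\xi=|\nabla\xi|^2=\frac{\xi+L/4}t,\qquad D^2\xi=\frac{\mathrm{Id}}{2t}.$$
On $\{\xi>0\}$, where $Z_1=-16L^{-1}t^2(\xi+3)e^{-\xi}$, it follows that
$$|\partial_t^i\nabla^lZ_1|\le C_{i,l}\,L\lambda^{2i+l-4}\omega.\tag{4.7}$$
Also $\int_0^\infty\omega\,dr\le C/\lambda$.

For fixed $L$, the derivatives of $Z_1$ of order at most three tend to zero uniformly as $t\downarrow0$. Together with (4.7), this shows that $\zeta^L$ is a potential. On $\{t\le0\}$ and on $\{r\ge R\}$, we have $\zeta^L-\zeta^0=O(1/L)$ with all derivatives. In $(0,t_L]\times B$, (4.7) and the formula for $S_0$ give
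$$|h|\le\frac CL,\quad|\nabla h|+|\nabla S_t|\le C,\quad|h_t|+|\Delta h|\le C(1+L\omega),\quad|\nabla S_{tt}|\le CL\lambda\omega.\tag{4.8}$$

Write $u^L=u[\zeta^L]$ and $v^L=v[\zeta^L]$. We claim that $0<u^L\le1$, and that $\{u^L=1\}$ agrees up to a null set with
$$\Sigma_L=\{0\le t\le t_L,\ r^2\le Lt\}.$$
Positivity, and the strict upper bound away from $\overline B$, hold because $u^L-u[\zeta^0]=O(1/L)$ and $t_L=O(1/L)$. Near $\overline B$ and for $t\le0$, use $\Delta Z_0=(10r^2-48t)/L\ge0$. Near $\overline B$ and for $t>0$,
$$u^L=U+t(D-\varepsilon)-h.$$
In $B$ this equals $1-h$. Just outside $B$ we have $h\ge2kR^2/L$ and $t|D-\varepsilon|\le kR^2/L$. This proves the claim.

**Step 3 (The front needs only a bounded control).** In $(0,t_L]\times B$ we have $\partial_t\partial_r\zeta^L=kS_{tr}$. Hence
$$v^L=k(\partial_t-\Delta)S+m(t)+F_1+F_2,$$
where
$$F_1=\log(1-h)+h,\qquad F_2=-k\int_r^R\frac{hS_{tr}}{1-h}\,dr',\qquad m=\big[v^L-\log(1-h)-kS_t\big]_{r=R}.$$
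The estimates for $r\ge R$ give $m'=-kL+O(1)$. By (4.8),
$$|(\partial_t-\Delta)F_1|+|\Delta F_2|\le C,\qquad|\partial_tF_2|\le C\int_0^R(1+L\omega+\lambda\omega)\,dr\le C.$$

For any profile $g(\xi)$,
$$(\partial_t-\Delta)(t^ng)=t^{n-1}\big[ng-\tfrac32g'-(\xi+\tfrac L4)(g'+g'')\big].$$
Applying this twice gives, for $\xi>0$,
$$(\partial_t-\Delta)^2S=L+28(1-e^{-\xi})+\frac{252}L\Phi''(\xi).$$
Since $S=0$ on $\Sigma_L$, we conclude that
$$(\partial_t-\Delta)v^L=-kL\,1_{\Sigma_L}+O(1)\quad\text{in }(0,t_L)\times\Omega.\tag{4.9}$$

In $B$ we also have $\nabla v^L=(k\nabla S_t-\nabla h)/(1-h)$. Therefore, in $(0,t_L]\times\Omega$,
$$\nabla v^L=\varepsilon\nabla\Psi\,1_{\{r^2>Lt\}}+O(1/L+\omega).\tag{4.10}$$
Integrating inward from $R_0$ gives $v^L\ge\bar v-C/L>0$.

**Step 4 (The inelastic family).** Choose $\sigma_L$ as in Lemma 4.2, with $|e^{\sigma_L}-kL/v^L|\le1$ on $\Sigma_L$. By (4.9), the limit control in that lemma is $O(1)$ on $(0,t_L)$. For $t<0$ it equals $f+O(1/L)$.

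Continue the solutions after $t_L$ with zero control, and let $L=L(s)\to\infty$ sufficiently slowly. Then the controls converge to $f$ in $L^q$, the states converge to the reference pair for $t<0$, and $\Pi_s(t_L)\to0$. By (3.5) and (4.10), every limit satisfies
$$\|\nabla v(0^+)\|^2\le\varepsilon^2\int_{\Omega\setminus B_{\theta R}}|\nabla\Psi|^2.$$
Its jump $j$ lies in $H^1_0(B)$ by Remark 1.3. Since $|\nabla\psi|=r/3$ in $B$, we get $\|\nabla(j-\varepsilon\psi)\|^2\le(1-\theta^5)\varepsilon^2I$. Hence
$$|\mathcal R(j)|=\frac1{\varepsilon I}\Big|\int\nabla\psi\cdot\nabla(j-\varepsilon\psi)\Big|\le\delta.\qquad∎$$

## 5. The optimal control problem

### 5.1. An inequality for strong solutions

An elastic jump preserves $\|\nabla v\|$. To separate it from strong solutions, we use a weighted Dirichlet integral. Fix $\alpha\in(1,2]$ with $(1-1/\alpha)\sqrt{C_0}\le1/2$.

**Lemma 5.1.** *Strong solutions of (1.2) with $\|f\|_{L^q(Q)}\le M$ are uniformly bounded and satisfy (1.4). Let $\ell$ be a constant. On any time interval where $\operatorname{ess\,sup}v<\ell$,*
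$$\frac d{dt}\|\nabla(\ell-v)^\alpha\|^2\le C(\ell)\|f\|^2.\tag{5.1}$$

*Proof.* By (1.3), $\mu\Delta v=0$ a.e. The first assertion follows from Lemma 2.2 and testing by $-\Delta v$.

For the second, put $y=\ell-v$ and $Y=y^\alpha$. Then
$$\partial_tY-\Delta Y=\alpha y^{\alpha-1}(\mu-fv)-\Big(1-\frac1\alpha\Big)\frac{|\nabla Y|^2}Y.$$
Almost everywhere on $\{\mu>0\}$ we have $\Delta y=0$, and so $\Delta Y\ge0$. Testing by $-\Delta Y$ and using (2.1) gives
$$\frac12\frac d{dt}\|\nabla Y\|^2+\frac12\|\Delta Y\|^2\le C(\ell)\|f\|\|\Delta Y\|.\qquad∎$$

### 5.2. Proof of Theorem 1.7

Taking $f=0$ shows that $J_s$ is bounded, so almost optimal controls are bounded in $L^q(Q)$. Theorem 1.4 and weak lower semicontinuity then give a weak solution of (1.2) that satisfies (1.4) and has cost at most $\liminf J_s$. This proves the first assertion.

**Step 1 (The targets).** Use $B,U,\Psi$ from Subsection 4.2, with $t_p=T/2$, and put $m=1+\max\Psi$. On $L^2(\Omega)$ define
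$$\mathcal D_1(y)=\|\nabla y\|^2,\qquad\mathcal D_\alpha(y)=\|\nabla(m-y)^\alpha\|^2.$$
Their value is $+\infty$ if the gradient is not in $L^2$, and $\mathcal D_\alpha(y)=+\infty$ unless $y\le m$. Both are lower semicontinuous.

Let $y_\eta=\Psi-(2+\eta)\psi$. We have $|\nabla y_0|=|\nabla\Psi|$ a.e., and $y_0<\Psi$ in $B$. Thus $\mathcal D_\alpha(y_0)>\mathcal D_\alpha(\Psi)$. Consequently there is $c_\alpha>0$ such that, for all small $\eta$,
$$\mathcal D_\alpha(y)\le\mathcal D_\alpha(\Psi)\ \Longrightarrow\ \|y-y_\eta\|^2\ge c_\alpha.\tag{5.2}$$
Fix such an $\eta>0$ with $8N\eta^2\|\psi\|^2<c_\alpha$. Since $\mathcal D_1(y_\eta)>\mathcal D_1(\Psi)$, there is also $c_1>0$ such that
$$\mathcal D_1(y)\le\mathcal D_1(\Psi)\ \Longrightarrow\ \|y-y_\eta\|^2\ge c_1.\tag{5.3}$$

Choose $\sigma$, and then $\varepsilon$, so that $\bar v+\varepsilon y_\eta>0$ and (1.6) implies $\|j-2\varepsilon\psi\|\le\eta\varepsilon\|\psi\|$. Let $f$ be the control (4.6).

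For small $d>0$, shift the time interval to $(d-T,d)$, and set
$$(u_d,v_d)=\begin{cases}(u[\zeta^0],v[\zeta^0]),&t<0,\\(U,\ \bar v+\varepsilon y_\eta),&t>0.\end{cases}$$
Put $\Gamma=\gamma_v\varepsilon^2/2$ and $\gamma_f=\gamma d$. We fix $\gamma>0$ so small that $c_0:=\frac\gamma q\|f\|_{L^q}^q$ satisfies
$$2Nc_0<\Gamma\min(c_1,c_\alpha).$$
It suffices to prove the following four estimates as $d\to0$:
$$\frac{J^w_\infty}d\le c_0+o(1),\qquad\limsup_s\frac{J_s}d\le c_0+4\Gamma\eta^2\|\psi\|^2+o(1),\tag{5.4}$$
$$\liminf_s\frac{J_s}d\ge\Gamma c_1-o(1),\qquad\frac{J^{str}_\infty}d\ge\Gamma c_\alpha-o(1).\tag{5.5}$$

**Step 2 (Upper bounds).** For the second estimate in (5.4), use the elastic family of Subsection 4.3. Its control cost tends to $c_0d$, and its tracking error for $t<0$ tends to zero. By (3.7) and Remark 4.1, its limits satisfy
$$\|u(t)-U\|=o(1),\qquad\|v(t)-v_d\|\le2\eta\varepsilon\|\psi\|+o(1)$$
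as $d\to0$, uniformly over the limits and a.e. $t\in(0,d)$.

For the first estimate, take $0\le\phi\in C_c^\infty(B)$ close to $(2+\eta)\psi$, both in $H^1_0(B)$ and uniformly. Follow the reference pair until time $0$. Continue with a solution from Theorem 1.4 that has zero control and data $(U,v^--\varepsilon\phi)$. Since $\phi\ge0$ and $(1-U)\phi=0$, the result is a weak solution of (1.2).

The continuation may begin with a further jump $0\le j'\in H^1_0(B)$. By (1.4), and since $\int\nabla\psi\cdot\nabla j'=\int j'\ge0$,
$$\|\nabla j'\|^2\le2\varepsilon\int\nabla(\psi-\phi)\cdot\nabla j'\le2\varepsilon\|\nabla((2+\eta)\psi-\phi)\|\,\|\nabla j'\|.$$
So $v(0^+)$ can be made arbitrarily close to $\bar v+\varepsilon y_\eta$. This proves (5.4).

**Step 3 (Lower bounds).** Let $d_n\to0$, and consider solutions $(u_n,v_n,f_n)$ of (1.2) with costs $J^{(n)}\le Cd_n$. For the first estimate in (5.5), these are limits of almost optimal triples of (1.1). For the second, they are strong solutions.

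Because $\gamma_f=\gamma d_n$, the controls involved are bounded in $L^q$ independently of $n$. Hence (1.4) holds with a uniform constant, and $v_n$ is bounded in $X$. On $(-T/2,0)$ we have $v_n\to v[\zeta^0]$ in $L^2$, and thus in $L^2(-T/2,0;H^1)$ by interpolation. Along a subsequence, the convergence holds in $H^1$ for a.e. such time.

Choose $t_n\in(0,d_n)$, outside the exceptional sets in (1.4), so that $\tilde y_n=(v_n(t_n)-\bar v)/\varepsilon$ satisfies
$$\Gamma\|\tilde y_n-y_\eta\|^2\le J^{(n)}/d_n.$$
Along a further subsequence, $\tilde y_n\to y$ in $L^2$. Apply (1.4) between $t'<0$ and $t_n$, let $n\to\infty$, and then let $t'\uparrow0$. This gives $\mathcal D_1(y)\le\mathcal D_1(\Psi)$. By (5.3), the first estimate in (5.5) follows.

For strong solutions, put $\ell=\bar v+\varepsilon m$, so that $v^-\le\ell-\varepsilon$. Apply (2.3) from a time $t''<0$ at which $v_n(t'')$ converges in $L^2$. If $t''$ is close enough to $0$, the $L^2$–$L^\infty$ smoothing of the heat semigroup gives
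$$v_n\le\ell-\varepsilon/2\quad\text{on }(t''/2,d_n)\times\Omega$$
for large $n$. We can therefore repeat the preceding argument with (5.1) in place of (1.4). It gives $\mathcal D_\alpha(y)\le\mathcal D_\alpha(\Psi)$, and (5.2) yields the second estimate in (5.5).

Fixing $d$ small completes the proof. ∎
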